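# Hierarchical Independent Component Analysis under Gaussian noise: thresholds of optimal order and a finite-sample guarantee for block recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Independent Component Analysis (HICA) is known to recover blocks of exchangeable noisy copies of non-Gaussian sources, from the population law, when the distance correlation between the sources is small enough. We determine how small it must be in the worst case, for low and for high noise. We assume that each ICA step maximizes the absolute kurtosis exactly. A block consists of one source with non-zero kurtosis, arbitrary non-zero loadings, and independent Gaussian noise whose variances satisfy a balance condition. Let $s$ bound its noise-to-signal ratio.

We prove that population HICA recovers a block exactly, with no model for the other variables, if its source has small distance correlation with their linear combinations. The best distribution-free threshold is $1-\Theta(s^2)$ as $s\to0$, and is asymptotic to an explicit multiple of $s^{-3/2}$ as $s\to\infty$. Under a bound on the $q$-th moment of the source, $q\ge4$, the latter order becomes $s^{-(q-1)/(q-2)}$. For the recovery of $K$ blocks at a common level under a pairwise condition, the threshold is $1-\Theta(s^2)$ for low noise. For high noise it has order $s^{-3/2}$ if $K=2$ and $s^{-2}$ if $K\ge3$. Finally, for sub-Gaussian sources and with fixed margins in the assumptions, order $\sqrt m\,(m+\log p)^2$ observations suffice to recover a partition of $p$ variables into blocks of size at most $m$.

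*Keywords:* Blind Source Separation, Block recovery, Distance correlation, Independent Component Analysis, Multi-resolution analysis, Treelets

## 1. Introduction

High-dimensional data often contain groups of variables that measure the same hidden signal. A useful basis should devote one element to each group. In the language of Blind Source Separation, such an element is a column of the mixing matrix with small support, and both its support and its entries have to be learned.

The Treelets of Lee, Nadler and Wasserman [10] build a localized basis by repeatedly applying Principal Component Analysis to the two most correlated variables. Secchi, Vantini and Zanini [12] replaced correlation with distance correlation [14], and principal components with independent components. The resulting method, HICA, can produce non-orthogonal bases.

Theorem 3 of [12] concerns the model $X_{ji}=\sigma_j^2T_j+\sigma_e^2E_{ji}$, with $K$ non-Gaussian sources $T_j$ and Gaussian noise $E_{ji}$. It states that HICA, applied to the population law, returns the normalized indicators of the $K$ blocks at level $p-K$ if

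$$\max_{j\ne h}\mathcal R(T_j,T_h)<\frac{c(\sigma_e)}{1+\delta^2},\qquad \delta=\frac{\sigma_e}{\min_j\sigma_j}. \tag{1}$$

Here $\mathcal R$ is the distance correlation, and $c(\sigma_e)\in(0,1]$ is a constant for which no quantitative bound is given. That theorem requires equal loadings within blocks, a common noise variance, and a block model for the whole vector. It does not say whether (1) is necessary, or what happens with a finite sample.

We address these points without changing the algorithm. We allow unequal loadings and noise variances, and we prove a local result in which only one block follows the model. We find the best distribution-free lower bound for the constant $c$. We obtain dependence conditions whose order is optimal for low noise and whose leading constant is optimal for high noise. We also control the propagation of sampling errors along the tree. We know of no other recovery theorem for HICA beyond that of [12].

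Related models have been treated with other algorithms. Bunea et al. [4] give minimax-optimal variable clustering based on covariances, and Bing, Bunea and Wegkamp [3] allow unequal loadings. Kim and Zhou [8] recover latent structure by thresholding pairwise dependence measures. ICA with Gaussian noise and independent sources is analyzed in [1, 15]. Our thresholds are properties of HICA, not lower bounds for those methods.

Section 2 fixes the algorithm and the model. Section 3 states the results, Section 4 compares them with earlier guarantees, and Section 5 lists what remains open. The proofs are in Appendix A.

## 2. Hierarchical Independent Component Analysis and the block model

All random variables have finite fourth moments. The letters $Z,\tilde Z,Z_i$ denote standard Gaussian variables, independent of each other and of the sources, and $kurt$ denotes excess kurtosis. A prime on a random variable denotes an independent copy, taken jointly for all variables.

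Let

$$\Delta_X=|X-X'|-E\big[|X-X'|\,\big|\,X\big]-E\big[|X-X'|\,\big|\,X'\big]+E|X-X'|$$

be the doubly centred distance. Distance covariance and distance correlation can be written as [11, 13]

$$\mathcal V^2(X,Y)=E[\Delta_X\Delta_Y],\qquad \mathcal V(X)=\mathcal V(X,X),\qquad \mathcal R^2(X,Y)=\frac{\mathcal V^2(X,Y)}{\mathcal V(X)\mathcal V(Y)},$$

with $\mathcal R=0$ if a variable is constant. For non-constant variables, $\angle(X,Y)=\arccos\mathcal R^2(X,Y)$ is the angle between $\Delta_X$ and $\Delta_Y$ in $L^2$, so it satisfies the triangle inequality. We use three known facts.

1. $\mathcal R$ is invariant under invertible affine maps of each argument. If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent, then $\mathcal V(X_1+X_2,Y_1+Y_2)\le\mathcal V(X_1,Y_1)+\mathcal V(X_2,Y_2)$ [13]. In particular, adding independent noise to one argument cannot increase distance covariance.
2. $\mathcal V(X)^2\le Var(X)$. If $X$ has a log-concave density and $Y$ is independent of $X$, then $\mathcal V(X+Y)\ge\mathcal V(X)$. The latter can fail without log-concavity [6].
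3. $\nu:=\mathcal V(Z)=2\big(\tfrac13+\tfrac{1-\sqrt3}{\pi}\big)^{1/2}=0.633\ldots$ [6, 14].

HICA starts with active variables $X_1,\dots,X_p$. The variable $X_i$ is attached to the set $\{i\}$ and to the $i$-th canonical basis element. At each level $l=1,\dots,p-1$ it proceeds as follows.

1. It selects two active variables $Y_A,Y_B$ with maximal distance correlation. They are attached to sets $A,B$ and to basis elements $\mathbf b_A,\mathbf b_B$.
2. It writes $(Y_A,Y_B)^\top=\mathbf c_1S_1+\mathbf c_2S_2$, where $S_1$ is a linear combination of the pair with maximal absolute kurtosis, $S_2$ is a combination uncorrelated with $S_1$, and $\|\mathbf c_1\|=\|\mathbf c_2\|=1$. The basis element of $S_j$ is $[\mathbf b_A;\mathbf b_B]\mathbf c_j$.
3. It keeps active the component with larger variance, attaches it to $A\cup B$, and stores the other.

As in the theory of [12], the maximization in step 2 is exact. Ties are broken arbitrarily, and any invertible transformation may be applied to a linearly dependent pair. Until Theorem 6, the algorithm is applied to the population law.

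A set $F\subseteq\{1,\dots,p\}$ is a *block with noise level at most $s$* if

$$X_i=a_iT+\tau_iZ_i,\qquad 0<\tau_i\le s|a_i|,\qquad i\in F, \tag{2}$$

where $E[T]=0$, $\mathcal V(T)=1$, $kurt(T)\ne0$, the vector $(Z_i)_{i\in F}$ is independent of $(T,(X_j)_{j\notin F})$, and

$$|\tau_i^2-\tau_j^2|<(a_i^2+a_j^2)\,Var(T),\qquad i,j\in F. \tag{3}$$

The balance condition (3) prevents step 3 from discarding the signal. It holds if the $\tau_i$ are equal. Since $Var(T)\ge1$, it also holds whenever $s\le1$.

For $A\subseteq F$, let $\mathbf a_A\in\mathbb R^p$ have entries $a_i$ on $A$ and zeros elsewhere, and set

$$x_A=\Big(\sum_{i\in A}a_i^2/\tau_i^2\Big)^{-1},\qquad \widehat T_A=x_A\sum_{i\in A}a_iX_i/\tau_i^2 .$$

This is Bartlett's factor score [2]. It equals $T$ plus Gaussian noise of variance $x_A$. We say that HICA *recovers* $F$ if, at some level, an active variable is attached to $F$ and, up to a common sign, it equals $\|\mathbf a_F\|\widehat T_F$ and has basis element $\mathbf a_F/\|\mathbf a_F\|$.

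In the *$K$-block model*, $K\ge2$ blocks $F_1,\dots,F_K$ partition $\{1,\dots,p\}$, and $(Z_1,\dots,Z_p)$ is independent of the sources $(T_1,\dots,T_K)$. The model of [12], read with jointly independent noise as its proof requires, is a special case with $\delta^2=\nu s$.

## 3. Theoretical results

Two lemmas prepare the main results. The first describes one aggregation inside a block. It builds on Lemma 1 of [12], but needs no symmetry between the two variables.

**Lemma 1.** *Let $Y_A=\gamma_A(T+N_A)$ and $Y_B=\gamma_B(T+N_B)$, with $\gamma_A\gamma_B\neq0$ and $kurt(T)\ne0$. Let $(N_A,N_B)$ be a centred non-singular Gaussian vector independent of $T$. Let $G$ have the least variance among the combinations of $N_A,N_B$ whose weights sum to one, and let $\gamma^2=\gamma_A^2+\gamma_B^2$. Then, up to a common sign, step 2 gives $S_1=\gamma(T+G)$ and $\mathbf c_1=(\gamma_A,\gamma_B)^\top/\gamma$. Moreover*

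$$Var(S_1)-Var(S_2)=\gamma^2\big(Var(T)+2Var(G)\big)-\gamma_A^2Var(N_A)-\gamma_B^2Var(N_B). \tag{4}$$

The second lemma quantifies the effect of noise on distance covariance. Define

$$c_*(t)=E\big(1-t|Z|/\sqrt2\big)_+ .$$

Then $c_*$ is decreasing and $c_*(t)\ge1-t/\sqrt\pi$. If $\varphi$ is the standard Gaussian density, $t\,c_*(t)=\int(1-|u|/\sqrt2)_+\varphi(u/t)\,du$, which increases to $1/\sqrt\pi$. Define also

$$\kappa_*=\inf\{\mathcal V(T+tZ):\ \mathcal V(T)=1,\ t\ge0\}.$$

**Lemma 2.** *Let $\mathcal V(T)=1$, $v(t)=\mathcal V(T+tZ)$ and $w(t,u)=\mathcal V^2(T+tZ,T+u\tilde Z)$.*

*(a) $w(t,t)\ge c_*(t)^2$. If $T$ is uniform on $\{-1,1\}$, then $w(t,u)=c_*(t)c_*(u)$.*

*(b) $\max\{c_*(t),\nu t\}\le v(t)\le1+\nu t$, and $1/2<\kappa_*<1$.*

*(c) For any random variable $N$ with $Var(N)\le t^2<1/2$, we have $\angle(T,T+N)\le\arcsin(\sqrt2\,t)$.*

*(d) Let $\|T\|_q\le M$ with $4\le q<\infty$. Let $W$ be non-constant, with $Z$ independent of $(T,W)$. For all $t,L>0$,*

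$$\frac{\mathcal V^2(T+tZ,W)}{\mathcal V(W)}\le\frac{2}{\sqrt\pi\,t}\Big(L\,\mathcal R^2(T,W)+4M^qL^{2-q}\Big).$$

*If $q=\infty$, this holds with $L=M$ and without the last term.*

For a block $F$, put $s_F=\max_{i\in F}\tau_i/|a_i|$ and

$$c_F=\mathcal V(T+s_FZ,\,T+s_F\tilde Z).$$

This quantity plays the role of $c(\sigma_e)$ in the proof of [12]. By Lemma 2(a), $c_F\ge c_*(s)$, and no larger bound holds for all sources. Every condition below therefore remains sufficient when $c_F$ is replaced with $c_*(s)$.

Our first main result concerns a single block.

**Theorem 3.** *Let $F$ be a block with source $T$ and noise level at most $s$. Let $\rho_F$ be the supremum of $\mathcal R(T,W)$ over the linear combinations $W$ of $(X_j)_{j\notin F}$. HICA recovers $F$ under any one of the following conditions:*

*(i) $\rho_F<c_F/\sqrt{1+\nu s}$;*

*(ii) $\rho_F^2<1-18s^2$;*

*(iii) $s\ge1$, $\|T\|_q\le M$ for some $q\in[4,\infty]$, and $\rho_F\le b\,s^{-(q-1)/(q-2)}$, where $b>0$ depends only on $q$ and $M$. For $q=\infty$ the exponent is $-1$.*

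The variables outside $F$ may be mixtures of several sources, may involve Gaussian sources, and may carry non-Gaussian noise.

Theorem 3 lets different blocks appear at different levels. The next result has the conclusion of [12] and, like that paper, uses only pairwise dependence.

**Theorem 4.** *In the $K$-block model with noise level at most $s$, set*

$$\rho=\max_{k\ne h}\mathcal R(T_k,T_h),\qquad c=\min_kc_{F_k},\qquad \kappa=\min_k\inf_{0\le t\le s}\mathcal V(T_k+tZ).$$

*Then $\kappa_*\le\kappa\le1$, and $\kappa=1$ if the sources have log-concave densities. HICA recovers all the blocks at level $p-K$ under any one of the following conditions:*

*(i) $\rho<\kappa c/(1+\nu s)$;*

*(ii) $\rho^2<1-32s^2$;*

*(iii) $K=2$ and $\rho<\sqrt\kappa\,c/\sqrt{1+\nu s}$.*

**Remark 1.** Under condition (ii) of either theorem, the noise in a block may be any centred non-singular Gaussian vector that is independent of the block's source and has standard deviations at most $s|a_i|$. The set $F$ and the basis element $\mathbf a_F/\|\mathbf a_F\|$ are still found exactly, although the score may differ from $\widehat T_F$. This covers any number of independent Gaussian latent sources with overlapping supports, provided the total noise respects the bound.

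We now show that these conditions cannot be substantially relaxed. Let $r_{\rm loc}(s)$ be the supremum of the $r\in[0,1]$ such that HICA recovers every block with noise level at most $s$ and $\rho_F\le r$. Let $r_{q,M}(s)$ be the same supremum restricted to sources with $\|T\|_q\le M$. Let $r_K(s)$ be the supremum of the $r\in[0,1]$ such that the conclusion of Theorem 4 holds in every $K$-block model with noise level at most $s$ and $\rho\le r$.

**Theorem 5.** *(a) As $s\to0$, both $1-r_{\rm loc}(s)$ and $1-r_K(s)$ are of exact order $s^2$, for every $K\ge2$.*

*(b) As $s\to\infty$,*

$$r_{\rm loc}(s)\sim\frac{s^{-3/2}}{\sqrt{\pi\nu}},\qquad r_2(s)\sim\sqrt{\frac{\kappa_*}{\pi\nu}}\;s^{-3/2},\qquad r_K(s)\sim\frac{\kappa_*}{\sqrt\pi\,\nu}\;s^{-2}\quad(K\ge3).$$

*(c) For fixed $q\in[4,\infty]$ and $M>1$, $r_{q,M}(s)$ is of exact order $s^{-(q-1)/(q-2)}$ as $s\to\infty$.*

Finally we apply HICA to the empirical law of $n$ independent observations of $\mathbf X$. The same sample is used at every level.

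**Theorem 6.** *Consider the $K$-block model with noise level at most $s$ and blocks of size at most $m$. Suppose that, for some $M>0$ and $g\in(0,1)$:*

- *$E\exp(T_k^2/M^2)\le2$ and $|kurt(T_k)|\ge g$ for all $k$;*
- *(3) holds in each block with $Var(T_k)-g$ in place of $Var(T_k)$;*
- *one of the conditions of Theorem 4 holds with $\rho+g$ in place of $\rho$.*

*Let $\eta\in(0,1)$ and $d=m+\log(p/\eta)$. There is a constant $C_0$, depending only on $M,s,g$, such that the following holds with probability at least $1-\eta$ whenever $n\ge C_0\sqrt m\,d^2$. At level $p-K$ the active variables are attached exactly to $F_1,\dots,F_K$. The basis element $\widehat{\mathbf b}_k$ attached to $F_k$ vanishes outside $F_k$ and, after a choice of its sign,*

$$\max_k\max_{i\in F_k}\left|\frac{\widehat b_{ki}}{a_i/\|\mathbf a_{F_k}\|}-1\right|\le C_0\sqrt m\left(\sqrt{\frac dn}+\frac{d^2}{n}\right).$$

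For blocks of bounded size, order $\log^2p$ observations are thus enough.

## 4. Comparison with earlier guarantees for HICA and Treelets

The right-hand side of (1) is at most $1/(1+\nu s)$, whatever the value of $c(\sigma_e)$. For fixed sources and high noise it has order $s^{-2}$, because $c_*(s_F)\le c_F\le Var(T)/(\sqrt\pi s_F)$. The last inequality follows from (5) below and Young's inequality. Table 1 compares these orders with ours.

*Table 1: Admissible dependence. The last four rows are optimal by Theorem 5.*

| Guarantee | $s\to0$ | Order as $s\to\infty$ |
|---|---|---|
| Condition (1) of [12] | at most $1-\Theta(s)$ | $s^{-2}$ |
| $K\ge3$ blocks at level $p-K$ | $1-\Theta(s^2)$ | $s^{-2}$ |
| Two blocks at level $p-2$ | $1-\Theta(s^2)$ | $s^{-3/2}$ |
| One block, in terms of $\rho_F$ | $1-\Theta(s^2)$ | $s^{-3/2}$ |
| One block with $\Vert T\Vert_\infty\le M$, $M>1$ | $1-\Theta(s^2)$ | $s^{-1}$ |

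Theorem 4 implies Theorem 3 of [12] with an explicit $c(\sigma_e)$. For $\delta^2\le0.02$, condition (ii) is weaker than (1) even with $c(\sigma_e)=1$. The factor $\kappa$ is absent from [12] because the proof there takes $\mathcal V(T+tZ)\ge\mathcal V(T)$ for granted. Since $\kappa_*<1$, Theorem 5(b) shows that this factor cannot be dropped from condition (i).

The slower order for $K\ge3$ has a simple cause: two completed blocks may be joined before a noisy third block is assembled. This spoils level $p-K$, but the third block can still appear higher in the tree. Theorem 3 covers that case, at the price of a condition on linear combinations rather than pairs.

The results also separate HICA from Treelets, whose recovery theorem [10, Theorem 2] assumes constant loadings and white noise. For a block of two variables with $\tau_1\ne\tau_2$, the loading vector is not an eigenvector of the covariance matrix, so Treelets miss it. Under Theorem 3, HICA finds it exactly. In the setting of Remark 1 the covariance matrix does not even identify the loadings, since a small change in them can be absorbed by the noise covariance. That setting is outside the scope of covariance-based methods such as [3, 4].

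## 5. Conclusion

For blocks satisfying (2) and (3), we have determined the worst-case dependence that population HICA tolerates: up to constants for low noise, and asymptotically for high noise. In the $K$-block model with sub-Gaussian sources, the recovery guarantee also holds for finite samples.

The exact threshold at intermediate noise and the value of $\kappa_*$ remain open. We do not claim that the sample size in Theorem 6 is optimal. We do not treat local maxima of the numerical ICA iteration, or the separation of several non-Gaussian sources inside one block.

## Appendix A: Proofs

Let $H_{X,Y}(x,y)=Cov(1\{X\le x\},1\{Y\le y\})$ and $I_x(X)=1\{X\le x\}-P(X\le x)$. Since $|X-X'|=\int(I_x(X)-I_x(X'))^2dx$, double centring gives $\Delta_X=-2\int I_x(X)I_x(X')\,dx$. We obtain the standard formulas

$$\mathcal V^2(X,Y)=4\|H_{X,Y}\|_2^2,\qquad H_{X+N,Y}(x,y)=E\,H_{X,Y}(x-N,y), \tag{5}$$

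the second for $N$ independent of $(X,Y)$. The function $H_{X,X}$ is non-negative and has integral $Var(X)$. For independent $P,Q$, conditioning on $Q$ gives

$$H_{P+Q,P+Q}(x,y)=E\,H_{P,P}(x-Q,y-Q)+H_{P+Q,P'+Q}(x,y). \tag{6}$$

Both terms are non-negative, the second being the covariance of two non-increasing functions of $Q$.

**Proof of Lemma 1.** Let $D=N_B-N_A$. By minimality $G$ is uncorrelated with $D$, so $U=T+G$ and $D$ are independent. Since $N_A-G$ and $N_B-G$ are multiples of $D$, the pair $(Y_A,Y_B)^\top$ equals $(\gamma_A,\gamma_B)^\top U$ plus a fixed vector times $D$.

Let $\bar U,\bar D$ be $U,D$ scaled to unit variance. The unit-variance combinations of the pair are $V_\phi=\bar U\cos\phi+\bar D\sin\phi$, and

$$kurt(V_\phi)=kurt(U)\cos^4\phi,\qquad kurt(U)=kurt(T)\big(Var(T)/Var(U)\big)^2\neq0. \tag{7}$$

Hence $S_1$ is a multiple of $U$ and $S_2$ is a multiple of $D$. Normalizing $\mathbf c_1$ gives the first claim. The components are uncorrelated and the columns have unit norm, so

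$$Var(S_1)+Var(S_2)=Var(Y_A)+Var(Y_B). \tag{8}$$

This gives (4). □

**Proof of Lemma 2.** (a) Write $H=H_{T,T}$ and

$$\psi(h)=4\iint H(x,y)H(x+h,y)\,dx\,dy .$$

This function is even and non-negative, and $\psi(0)=1$. For $h>0$,

$$1-\psi(h)=2\iint Cov\big(1\{x<T\le x+h\},1\{T\le y\}\big)^2dx\,dy=-E\big[(h-|T-T'|)_+\,\Delta_T\big].$$

For the second equality, write the squared covariance as an expectation over $(T,T')$. The integral in $y$ gives $-\Delta_T/2$. The integral in $x$ gives the double centring of $(h-|T-T'|)_+$, and this centring can be omitted because $\Delta_T$ is already doubly centred.

We may subtract $h/2$ from $(h-|T-T'|)_+$, because $E\Delta_T=0$. The result is bounded by $h/2$ in absolute value, and $\|\Delta_T\|_2=1$. (A similar range argument bounds distance covariance from above in [5].) Therefore $\psi(h)\ge(1-|h|/2)_+$, and (5) gives

$$w(t,0)=E\,\psi(\sqrt2\,tZ)\ge c_*(t).$$

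Let $\Gamma_t=E[\Delta_{T+tZ}\mid T,T']$. Conditional independence gives $w(t,t)=\|\Gamma_t\|_2^2$, while $w(t,0)=E[\Gamma_t\Delta_T]\le\|\Gamma_t\|_2$. This proves the inequality. If $T$ is uniform on $\{-1,1\}$, then $H=\frac14 1_{[-1,1)^2}$, and (5) gives $w(t,u)=c_*(t)c_*(u)$.

(c) Double centring is an orthogonal projection in $L^2$, so

$$\|\Delta_{T+N}-\Delta_T\|_2\le\|N-N'\|_2=\sqrt{2Var(N)}. \tag{9}$$

A vector within distance $\sqrt2\,t<1$ of the unit vector $\Delta_T$ makes an angle of at most $\arcsin(\sqrt2\,t)$ with it.

(b) Since $\mathcal R\le1$, part (a) gives $v(t)\ge c_*(t)$. Facts 1 and 2 give $\nu t\le v(t)\le1+\nu t$. Hence

$$\kappa_*\ge\min_t\max\{1-t/\sqrt\pi,\nu t\}=\frac{\nu\sqrt\pi}{1+\nu\sqrt\pi}>\frac12 .$$

Now let $T$ be uniform on $\{-1,1\}$. The variable $\Gamma_t$ is the function of $(T,T')$ closest to $\Delta_{T+tZ}$, so (9) gives

$$v(t)^2=\|\Gamma_t\|_2^2+\|\Delta_{T+tZ}-\Gamma_t\|_2^2\le c_*(t)^2+2t^2=1-2t/\sqrt\pi+o(t).$$

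Thus $\kappa_*<1$.

(d) Let $f(x)=\|H_{T,W}(x,\cdot)\|_2$, and let $\varphi_t$ be the density of $tZ$. By (5) and Minkowski's inequality,

$$\mathcal V^2(T+tZ,W)\le4\|\varphi_t\|_2^2\Big(\int f\Big)^2=\frac2{\sqrt\pi\,t}\Big(\int f\Big)^2 .$$

Since $\int f^2=\mathcal R^2(T,W)\mathcal V(W)/4$, the Cauchy–Schwarz inequality gives $(\int_{|x|\le L}f)^2\le L\,\mathcal R^2(T,W)\mathcal V(W)/2$. Applying (5) to the indicator $1\{T\le x\}$, and using $\mathcal R\le1$,

$$4f(x)^2=\mathcal V^2(1\{T\le x\},W)\le2P(T\le x)P(T>x)\,\mathcal V(W)\le2(M/|x|)^q\,\mathcal V(W).$$

As $q\ge4$, it follows that $(\int_{|x|>L}f)^2\le2M^qL^{2-q}\mathcal V(W)$. We conclude with $(x+y)^2\le2x^2+2y^2$. If $q=\infty$, then $f$ vanishes outside $[-M,M]$. □

**Proof of Theorem 3.** As in [10, 12], we argue by induction on the level.

*Aggregations inside the block.* Suppose that no subset of $F$ has yet been joined to an outside variable. We claim that the active variable attached to $A\subseteq F$ is $\|\mathbf a_A\|\widehat T_A$, with basis element $\mathbf a_A/\|\mathbf a_A\|$, up to a common sign. This is true for singletons.

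When $A$ and $B$ are joined, Lemma 1 shows that $S_1$ and its basis element have the required form. Indeed, $\widehat T_{A\cup B}$ is the minimum-variance combination of $\widehat T_A$ and $\widehat T_B$ with weights summing to one.

It remains to check that $S_1$ is kept. The number $\bar\tau_A^2=\|\mathbf a_A\|^2x_A$ is a weighted harmonic mean of $(\tau_i^2)_{i\in A}$, and $\bar\tau_{A\cup B}^2$ lies between $\bar\tau_A^2$ and $\bar\tau_B^2$. By (4),

$$Var(S_1)-Var(S_2)\ge\|\mathbf a_{A\cup B}\|^2Var(T)-\max_{i\in A,\,j\in B}|\tau_i^2-\tau_j^2|. \tag{10}$$

This is positive by (3), which proves the claim.

*Choice of the pair.* Suppose that $F$ is still split. Let $A,B\subseteq F$ be any two of its current parts, and let $W$ be an active outside variable. Then $W$ is a linear combination of $(X_j)_{j\notin F}$. It suffices to show that

$$\mathcal R(\widehat T_A,W)<\mathcal R(\widehat T_A,\widehat T_B). \tag{11}$$

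Indeed, (11) prevents any part of $F$ from being joined to the outside while $F$ is split. Only one active variable remains at level $p-1$, so $F$ must be completed.

We may assume that $W$ is non-constant. Put $t=\sqrt{x_A}\le s_F$. By Fact 1 and Lemma 2(b), $\mathcal V^2(\widehat T_A,\widehat T_B)\ge w(t,s_F)$ and $\mathcal V(\widehat T_B)\le1+\nu s$. The factor $\mathcal V(\widehat T_A)$ occurs on both sides of (11) and cancels. Thus (11) follows from

$$\frac{\mathcal V^2(\widehat T_A,W)}{\mathcal V(W)}<\frac{w(t,s_F)}{1+\nu s}. \tag{12}$$

By Fact 1, the left-hand side is at most $\rho_F^2$ and the right-hand side is at least $c_F^2/(1+\nu s)$. This settles case (i).

In case (iii), let $t_1=\max\{t,1\}\le s$. By (5),

$$w(t_1,s)=4\int_{\mathbb R^4}H_{T,T}(x,y)H_{T,T}(\tilde x,\tilde y)\,\varphi_{\sqrt2t_1}(x-\tilde x)\,\varphi_{\sqrt2s}(y-\tilde y).$$

The integrand is non-negative, and $\varphi_{\sqrt2s}\ge(t_1/s)\varphi_{\sqrt2t_1}$. Using Lemma 2(a) and the monotonicity of $t\,c_*(t)$,

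$$w(t,s_F)\ge w(t_1,s)\ge\frac{t_1}{s}\,c_*(t_1)^2\ge\frac{c_*(1)^2}{t_1s}.$$

So the right-hand side of (12) is at least $c_*(1)^2/(2t_1s^2)$. If $t\le1$, the left-hand side is at most $\rho_F^2\le b^2s^{-2}$. If $t>1$, Lemma 2(d) with $L=\Lambda s^{2/(q-2)}$ bounds it by

$$\frac{2}{\sqrt\pi\,ts^2}\big(\Lambda b^2+4M^q\Lambda^{2-q}\big).$$

Choosing first $\Lambda$ large and then $b$ small proves (12). For $q=\infty$, take $L=M$.

In case (ii), let $\theta=\arcsin(\sqrt2s)$. For positive integers $j$,

$$1-\cos j\theta\le j^2(1-\cos\theta)\le2j^2s^2 . \tag{13}$$

Here $3\theta<\pi/2$, so the assumption gives $\angle(T,W)>3\theta$. By Lemma 2(c) and the triangle inequality, $\angle(\widehat T_A,W)>2\theta\ge\angle(\widehat T_A,\widehat T_B)$. This is (11). □

**Proof of Theorem 4.** The claims about $\kappa$ follow from its definition and Fact 2. By the first part of the preceding proof, it suffices to show that no pair from different blocks is selected while some block is split. Let $A,B$ be parts of the same block, and let $A_1,A_2$ be parts of different blocks.

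Under (i), Fact 1 and Lemma 2(b) give

$$\mathcal R(\widehat T_{A_1},\widehat T_{A_2})\le\frac\rho\kappa<\frac c{1+\nu s}\le\mathcal R(\widehat T_A,\widehat T_B).$$

Under (ii), (13) gives $\arccos\rho^2>4\theta$, so

$$\angle(\widehat T_{A_1},\widehat T_{A_2})\ge\arccos\rho^2-2\theta>2\theta\ge\angle(\widehat T_A,\widehat T_B).$$

Under (iii), one of $A_1,A_2$ lies in a split block, so we may take $A=A_1$. Then

$$\mathcal V(\widehat T_A)\,\mathcal R^2(\widehat T_A,\widehat T_{A_2})\le\frac{\rho^2}\kappa<\frac{c^2}{1+\nu s}\le\mathcal V(\widehat T_A)\,\mathcal R^2(\widehat T_A,\widehat T_B).$$

In every case the first $p-K$ aggregations take place inside blocks. □

**Proof of Remark 1.** By Lemma 1 and induction, a part $A$ of a block has basis element $\mathbf a_A/\|\mathbf a_A\|$ and active variable $\|\mathbf a_A\|(T+N_A)$, up to sign. Here $N_A$ is a non-zero combination of the noise terms in $A$, with variance at most $s^2$. The signal is kept because (4) is at least $\gamma^2(1-s^2)>0$. The comparisons of angles are unchanged, since Lemma 2(c) requires no independence. □

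**Proof of Theorem 5.** All lower bounds on the thresholds follow from Theorems 3 and 4, together with $c_F\ge c_*(s)$, $\kappa\ge\kappa_*$, and $s\,c_*(s)\to1/\sqrt\pi$.

For the upper bounds we give examples with $F=F_1=\{1,2\}$ in which the first aggregation is wrong. All other blocks are singletons, so $p-K=1$. Independent singletons are added when needed to reach $K$ blocks. Throughout, $\xi$ is uniform on $\{-1,1\}$, and all the ingredients of an example are independent. After rescaling each block, the examples for $r_K$ belong to the model of [12].

(a) Let $X_i=\xi+sZ_i$ for $i=1,2$, and let $X_3=\xi\chi+\tau Z_3$, where $\chi\in\{-1,1\}$ has mean $r\in(0,1)$. Then $H_{\xi,\xi\chi}=rH_{\xi,\xi}$. With $\lambda=c_*(s)/v(s)$, Lemma 2(a) gives

$$\mathcal R(\xi,\xi\chi)=r,\qquad\mathcal R^2(X_1,\xi\chi)=r^2\lambda,\qquad\mathcal R^2(X_1,X_2)=\lambda^2 .$$

Apply (6) with $P=sZ$ and $Q=\xi$, take squared norms, and drop the non-negative cross terms. We get $v(s)^2\ge c_*(s)^2+\nu^2s^2/2$, hence $\lambda\le(1+\nu^2s^2/2)^{-1/2}$.

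If $r^2>\lambda$ and $\tau$ is small, Lemma 2(c) shows that $X_3$ is joined to $X_1$ or $X_2$ at the first level. Moreover $\rho=r$, and $\rho_F\to r$ as $\tau\to0$. Both thresholds are therefore at most $(1+\nu^2s^2/2)^{-1/4}$.

(b) We use a rare, large jump, which noise hardly attenuates. Let $J=L(I-\omega)$, where $I$ is Bernoulli with mean $\omega$. Then $H_{J,J}$ equals $\omega(1-\omega)$ on a square of side $L$ and vanishes elsewhere, so $\mathcal V(J)=2L\omega(1-\omega)$. For independent $P,Q,J$, formula (5) gives

$$\mathcal V^2(P+J,Q+J)=4\omega^2(1-\omega)^2\,E(L-|P-P'|)_+\,E(L-|Q-Q'|)_+ . \tag{14}$$

By (6) and Fact 1,

$$(1-\omega)\mathcal V(P)\le\mathcal V(P+J)\le\mathcal V(P)+2L\omega. \tag{15}$$

Let $X_i=\xi+J+(s-1)Z_i$ for $i=1,2$, where $\omega$ and $L\omega$ are $o(1/s)$. The source is $(\xi+J)/\mathcal V(\xi+J)$. By (15), the noise level is at most $s$ for large $s$, and $\mathcal V(X_i)\sim\nu s$. Fact 1 gives $\mathcal V(X_1,X_2)\le c_*(s-1)+2L\omega$. Hence

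$$\mathcal R(X_1,X_2)\le\frac{1+o(1)}{\sqrt\pi\,\nu s^2}. \tag{16}$$

The same bound holds if $J$ is omitted.

Fix $\epsilon>0$. Choose a centred $U$ with $\mathcal V(U)=1$, and $t_0>0$, such that $\kappa_1=\mathcal V(U+t_0Z)\le(1+\epsilon)\kappa_*$. Set $L=s^2$ and $\omega=r/(2L)$, where $r$ will have order $s^{-3/2}$ or $s^{-2}$. The fourth cumulant of $J$ then tends to infinity, so the sources below have non-zero kurtosis for large $s$. By (14), $\mathcal V(P+J,Q+J)\sim r$ whenever $P$ and $Q$ have standard deviations $O(s)$.

For $r_{\rm loc}$ and $r_2$, take $X_3=U+J+t_0Z_3$ and $r=(1+\epsilon)\sqrt{\kappa_1/(\pi\nu)}\,s^{-3/2}$. Then

$$\rho\sim r,\qquad\rho_F\sim\frac r{\sqrt{\kappa_1}},\qquad\mathcal R(X_1,X_3)\sim\frac r{\sqrt{\kappa_1\nu s}}=\frac{1+\epsilon}{\sqrt\pi\,\nu s^2}.$$

By (16), $X_3$ is joined to $X_1$ or $X_2$ first, and $F$ is never formed.

For $K\ge3$, omit $J$ from $X_1$ and $X_2$. Take $X_3=U+J+t_0Z_3$, $X_4=U'+J+t_0Z_4$ and $r=(1+\epsilon)\kappa_1/(\sqrt\pi\,\nu s^2)$. Then $\rho\sim r$ and $\mathcal R(X_3,X_4)\sim r/\kappa_1$. By (16), $X_3$ and $X_4$ are joined first. Letting $\epsilon\to0$ proves (b).

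(c) Take $X_i=\xi+J+(s-1)Z_i$ for $i=1,2$, and $X_3=J$. Now let

$$L=\epsilon s^{2/(q-2)},\qquad\omega=\Lambda/(sL)^2,$$

with constants $\epsilon\in(0,1)$ and $\Lambda>0$. Then $L\le s$, and (16) holds. Formula (14) with $Q=0$ gives

$$\mathcal R^2(P+J,J)=2\omega(1-\omega)\,E(L-|P-P'|)_+\big/\mathcal V(P+J). \tag{17}$$

For $P=\xi+(s-1)Z_1$ and $s\ge2$, the density of $P-P'$ is at least $\beta/s$ on $[-s,s]$, for an absolute constant $\beta>0$. Hence

$$\mathcal R^2(X_1,X_3)\ge(1+o(1))\,\frac{2\beta\Lambda}{\nu s^4}.$$

With $\Lambda=1/(\pi\nu\beta)$, this is asymptotically twice the square of the bound (16). So $F$ is not recovered for large $s$.

We have $\|J\|_q^q\le L^q\omega=\Lambda\epsilon^{q-2}$ for finite $q$, and $\|J\|_\infty\le\epsilon$ for $q=\infty$. The fourth cumulant of $\xi$ is $-2$. Thus, for small $\epsilon$ and large $s$, the source has negative kurtosis and $L^q$ norm at most $M$. Finally, (17) with $P=\xi$ and (15) give

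$$\rho_F^2\le2L\omega=(2\Lambda/\epsilon)\,s^{-2(q-1)/(q-2)}.\qquad\square$$

**Proof of Theorem 6.** Below, $C$ denotes constants depending only on $M,s,g$, and a subscript $n$ marks empirical quantities. Put $\varepsilon=\sqrt{d/n}+d^2/n$ and $\zeta=\sqrt m\,\varepsilon$. Taking $C_0$ large makes $\zeta$ as small as needed.

Let $\mathcal L_k$ be the span of $T_k$ and $(Z_i)_{i\in F_k}$. It has dimension at most $m+1$, and its unit-variance elements have sub-Gaussian norm at most $C$. When an element has data-dependent coefficients, its population quantities are computed with those coefficients held fixed.

*Step 1: uniform estimates.* Fix a small $\varepsilon_0>0$, depending only on $M,s,g$. We show that, with probability at least $1-\eta$, for all $k,h$ and all unit-variance $U\in\mathcal L_k$ and $W\in\mathcal L_h$,

$$\max_{1\le j\le4}|E_nU^j-EU^j|\le C\varepsilon,\qquad|\mathcal V_n^2(U,W)-\mathcal V^2(U,W)|\le\varepsilon_0. \tag{18}$$

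By [9, Theorem 3.1], an average of $n$ independent centred variables with bounded $\psi_{1/2}$ Orlicz norms exceeds $C(\sqrt{u/n}+u^2/n)$ in absolute value with probability at most $2e^{-u}$. The error $E_nU^j-EU^j$ is a homogeneous polynomial of degree $j$ in $U$. By polarization, its supremum on the unit sphere is at most twice its maximum on a net of small absolute mesh. A union bound with $u=Cd$ gives the first estimate with probability at least $1-\eta/2$.

Next, $\mathcal V_n^2(U,W)$ is the V-statistic with kernel [14]

$$|U_1-U_2|\big(|W_1-W_2|+|W_3-W_4|-2|W_1-W_3|\big).$$

On the first event, it differs from the corresponding U-statistic by at most $C/n$. That U-statistic is an average of means of $\lfloor n/4\rfloor$ independent sub-exponential terms [7]. By Jensen's and Bernstein's inequalities, it deviates from $\mathcal V^2(U,W)$ by more than $\varepsilon_0/3$ with probability at most $2e^{-n\varepsilon_0^2/C}$.

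On the first event, (9) shows that both $\mathcal V_n^2$ and $\mathcal V^2$ are $C$-Lipschitz on the product of the unit spheres. A union bound over $p^2(C/\varepsilon_0)^{2m+2}$ net points completes the proof of (18). The rest of the argument is deterministic on this event.

*Step 2: choice of the pair.* Let $s_k=s_{F_k}$. We maintain the following induction hypothesis. Each active variable is attached to a subset $A$ of some $F_k$ and equals $\gamma_A(T_k+N_A)$. Here $\gamma_A\ne0$, and $N_A$ is a non-zero combination of $(Z_i)_{i\in A}$ whose variance $\hat x_A$ satisfies

$$0\le\hat x_A-x_A\le C_1(|A|-1)\varepsilon^2 . \tag{19}$$

The constant $C_1$ is fixed in Step 3. We take $\zeta$ so small that $C_1\zeta^2\le1$. In particular $\hat x_A\le s^2+1$.

Suppose that some block is split. With $\rho+g$ in place of $\rho$, the three comparisons in the proof of Theorem 4 hold with a margin. For the ideal scores $\widehat T_A$, the value of $\mathcal R^2$ on any pair from different blocks is smaller than its value on some pair within a block by at least

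$$g_1=\min\{1-\cos(g^2),\ g^2/(1+\nu s)\}.$$

By (19), the actual variables $T_k+N_A$ have the joint law of the ideal scores plus independent Gaussian noise of variance at most $C_1\zeta^2$. Their variances lie between $1$ and $C$, and their values of $\mathcal V$ exceed $1/2$ by Lemma 2(b). Hence (9) and (18) show that each empirical $\mathcal R_n^2$ is within $g_1/3$ of its ideal value, if $\varepsilon_0$ and $\zeta$ are small. The selected pair $A,B$ therefore lies inside one block, with source $T$ say.

*Step 3: the ICA step.* Write $x=\hat x_A$ and $y=\hat x_B$. Define $U,\bar D,V_\phi$ as in the proof of Lemma 1. Then

$$Var(U-T)=\frac{xy}{x+y},\qquad T+N_A=U-\frac{x}{\sqrt{x+y}}\bar D,\qquad T+N_B=U+\frac{y}{\sqrt{x+y}}\bar D .$$

The errors $E_nV_\phi^j-EV_\phi^j$ are trigonometric polynomials of degree at most four, bounded by $C\varepsilon$. Their derivatives are therefore bounded by $C\varepsilon$ too. So $kurt_n(V_\phi)$ and its derivative are uniformly within $C\varepsilon$ of $kurt(U)\cos^4\phi$ and its derivative.

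By (7), $|kurt(U)|\ge1/C$. A maximizer $\hat\phi\in[-\pi/2,\pi/2]$ of $|kurt_n(V_\phi)|$ thus satisfies $\cos^4\hat\phi\ge1/2$. The empirical derivative vanishes at $\hat\phi$, whence $|\sin\hat\phi|\le C\varepsilon$. Consequently $S_1$ is a multiple of

$$\widehat U=U+e\bar D,\qquad e^2\le C_1\varepsilon^2,\qquad\hat x_{A\cup B}:=Var(\widehat U-T)=\frac{xy}{x+y}+e^2 . \tag{20}$$

This defines $C_1$. The choice is not circular, because this step used only $0<x,y\le s^2+1$. Both partial derivatives of $xy/(x+y)$ lie in $[0,1]$, so (20) gives (19) for $A\cup B$.

The two components are empirically uncorrelated. The first mixing column is therefore proportional to $(\gamma_A\mu_A,\gamma_B\mu_B)^\top$, where $\mu_A=Cov_n(T+N_A,\widehat U)/Var_n(\widehat U)$, and similarly for $B$. By (18) and (20), $|Cov_n(\bar D,\widehat U)|\le C\varepsilon$. Hence

$$|\mu_A-1|\le C\varepsilon\Big(\varepsilon+\frac x{\sqrt{x+y}}\Big), \tag{21}$$

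and symmetrically for $\mu_B$. Writing $S_1=\gamma_{A\cup B}\widehat U$, the update of the basis reads

$$\gamma_{A\cup B}\mathbf b_{A\cup B}=\mu_A\gamma_A\mathbf b_A+\mu_B\gamma_B\mathbf b_B .$$

*Step 4: accumulation of errors.* It follows that $\gamma_A\mathbf b_A$ vanishes outside $A$ and has entries $a_i\Pi_i$ on $A$. Here $\Pi_i$ is the product of the factors $\mu_j$ along the path from $\{i\}$ to $A$, which has fewer than $m$ steps.

Let $x_j$ be the successive noise variances along this path, and $y_j$ those of the partners. By (20), $x_j^2/(x_j+y_j)=x_j-x_{j+1}+e_j^2$. These terms telescope, and their sum is at most $s_k^2+C_1\zeta^2\le C$. By (21) and the Cauchy–Schwarz inequality,

$$\sum_j|\mu_j-1|\le Cm\varepsilon^2+C\varepsilon\sqrt m\le C\zeta .$$

Basis elements have unit norm, because each aggregation combines disjoint supports with a unit column. Therefore

$$|\Pi_i-1|\le C\zeta,\qquad\big||\gamma_A|/\|\mathbf a_A\|-1\big|\le C\zeta. \tag{22}$$

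These bounds also apply to the component $S_1$ just computed.

*Step 5: the signal is kept.* The empirical version of (8) gives

$$Var_n(S_1)-Var_n(S_2)=2\gamma_{A\cup B}^2Var_n(\widehat U)-\gamma_A^2Var_n(T+N_A)-\gamma_B^2Var_n(T+N_B).$$

By (18), (19) and (22), this differs by at most $C\zeta\|\mathbf a_{A\cup B}\|^2$ from its population value for the ideal scores. By (10) and the strengthened form of (3), that value is at least $g\|\mathbf a_{A\cup B}\|^2$. For small $\zeta$ the component $S_1$ is therefore kept, which completes the induction.

The first $p-K$ aggregations thus form exactly $F_1,\dots,F_K$, and (22) gives the stated bound on the basis elements. □
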